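# Depth Lower Bounds for Guess & Check on Transformers: A Deep Student Can Fail a Shallow Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for fixed-precision transformers grow with the depth $L$ of the student, even when the teacher is tiny. For the Guess & Check learner, which draws an interpolating student at random, one might expect this growth to be slack in the analysis. We show that it is necessary. We work in fixed- or floating-point arithmetic with undefined results set to zero, at any sufficiently large fixed width, and match three upper bounds of Henry, Rizvi-Martel and Hahn (2026).

With local attention, **one fixed teacher requires $2^{\Theta(L)}$ training tokens**. With global attention, one fixed teacher requires training length $\Theta(L)$ for exact length generalization, and a teacher of logarithmic depth requires $\Theta(L/\epsilon)$ samples. Moreover, for every teacher, a student trained on words shorter than $c\log L$ ignores all later letters with high probability. The common cause is that a deep random interpolator compresses its residual stream as far as the training set cheaply allows.

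## 1 Introduction

A transformer can fail to learn a task because its examples are too few, or because they are too short. Henry et al. (2026) bound both requirements for fixed-precision transformers. Their main learner is Guess & Check (G&C), which returns a uniformly random student among those that fit the data. Its appeal is that a small teacher has many copies inside a large student class, so the prior favors it (Buzaglo et al., 2024; Rizvi-Martel et al., 2026).

Their bounds on the sample size $N$ and the training length $K$ nevertheless grow with the student's depth $L$. Their experiments show weak effects of student size, and they suggest that the bounds may be pessimistic in this respect (their Section 5 and Appendix A, item 11). Known lower bounds do not settle this, since they either exhibit one bad student or use a teacher as large as the student. To defeat G&C, *most* interpolating students must be bad. We ask:

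> *Does G&C pay for student depth when the teacher is shallow?*
>
> *If so, does it pay as much as the worst interpolating student?*

The table gives our answers at fixed width.

| Attention | Resource | Teacher | Henry et al. | This paper |
|---|---|---|---|---|
| local and global | tokens $NK$, constant error | fixed | $2^{O(L)}$ | $2^{\Omega(L)}$ |
| global | length $K$, exact equality | fixed | $O(L)$ | $\Omega(L)$ |
| global | samples $N$, error $\epsilon$ | depth $O(\log(L/\epsilon))$ | $O(L/\epsilon)$ | $\Omega(L/\epsilon)$ |
| global | length $K$, constant error | copies its input | $O(L)$ | $\Omega(\log L)$ |

The prior charges for information at every layer it crosses, but charges for a computation only once. A deep student therefore prefers to encode its input in a small alphabet, carry the code through most of its layers, and decode at the end. We construct teachers for which such a code fits the training set but cannot generalize.

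## 2 Background

### 2.1 Transformers

We use the class $\mathcal{FPT}(L,D,H)$ of Henry et al., with depth $L$, width $D$ and $H$ heads. Parameters and activations lie in a finite set $\mathbb F=\mathbb F_{\rm fin}\cup\{\pm\infty\}$ of size $p$. A token embedding is followed by $L$ layers and an affine readout into $\mathbb F^\nu$ at every position. A layer maps a sequence $(x_i)$ of vectors to $(x_i')$, where
$$
y_i=x_i+a_i,\qquad x_i'=y_i+\big(\Theta_2\operatorname{ReLU}(\Theta_1y_i+b')+b\big).
$$
Here $\Theta_1,\Theta_2\in\mathbb F^{D\times D}$, and $a_i$ concatenates the outputs of $H$ softmax heads. Their value matrices stack into $W_V\in\mathbb F^{D\times D}$. A layer has at most $7D^2$ parameters.

A head subtracts the maximal score before exponentiating. It outputs zero if it sees no position or if its denominator overflows. In the **global model**, every head sees all strictly earlier positions. In the **local model**, a fixed nonempty proper subset of the heads sees only the previous position. This is the window size $W=1$ used in the experiments of Henry et al.

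Their bounds allow a general arithmetic. Ours hold for every arithmetic of the following kind.

- **(A1)** $\mathbb F_{\rm fin}$ is symmetric and contains $0$ and $1$. The rounding map $\operatorname{rd}$ is nondecreasing, fixes $\mathbb F$, and sends all sufficiently large reals to $+\infty$. The difference of two distinct elements never rounds to zero.
- **(A2)** Each operation is evaluated in the extended reals and rounded. An inner product or attention sum adds its rounded terms and is then rounded once. Biases and residuals are added by separate operations. The product $0\cdot(\pm\infty)$ is $0$, and so is every sum containing both infinities.

Fixed-point formats and floating-point formats with subnormals satisfy (A1) when they overflow to infinity. We use three consequences:

- $p\ge5$.
- $x+b=0$ holds exactly when $b=-x$.
- There is a constant $R$ such that a nonnegative sum with more than $R$ positive terms overflows. Hence a head gives nonzero weight to at most $R$ positions.

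### 2.2 Learning framework

A training set consists of words labeled, at every position, by a teacher $T_t$. The **G&C learner** returns a uniformly random parameter setting $T_s\in\mathcal{FPT}(L,D,H)$ that reproduces all labels. We write
$$
\mathcal D_K=\operatorname{Unif}(\Sigma^{\le K}),\qquad e_M=\Pr_{w\sim\mathcal D_M}[T_s(w)\ne T_t(w)].
$$

The parameters $L,D,H$ always refer to the student, and $H$ is fixed. Constants may depend on the arithmetic, $H$, $|\Sigma|$, $\nu$, and the code alphabet and register count introduced below. They do not depend on $D,L,N,K,\epsilon$ unless indicated. We take $K,N\ge1$.

## 3 Deep Students Form Bottlenecks

### 3.1 Programs and codes

We describe constructions by straight-line programs. A *register* holds one bit at each position. An *instruction* assigns to a register one of the following:

- a Boolean function of two registers;
- $\mathbf Pv$, which says that $v$ holds at some strictly earlier position;
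- in the local model only, $\mathbf Yv$, which says that $v$ holds at the previous position.

Input and output letters are one-hot. All our programs use a constant number of registers.

> **Lemma 3.1 (Compilation).** A program with $n$ instructions is computed on all words by $O(n)$ layers using $O(1)$ coordinates.

See Appendix B.1 for the proof. Conversely, every fixed-precision transformer is computed by a program (Li and Cotterell, 2025, 2026; Henry et al., Appendices C.3 and G.1).

**Definition 3.1.** An *$m$-ary code* for a training set is a pair of programs. The *encoder* maps each training word to a word of the same length over $\{0,\dots,m-1\}$. The *decoder* maps that word to the teacher's output. The *size* of the code is its total number of instructions.

### 3.2 The cost of carrying information

Most wide random layers turn out to act as the *shift* $x\mapsto x+b$. Shifts lose information through rounding and overflow. Let $\phi_q:\mathbb F\to\mathbb F$ be a composition of $q$ independent uniform shifts, and set
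$$
u_q(j)=\Pr[\,|\phi_q(\mathbb F)|\ge j\,],\qquad \mu_j=\lim_{q\to\infty}u_q(j)^{1/q}\qquad(2\le j\le p).
$$
The best rate at which several coordinates keep $m\ge 2$ values apart is
$$
\lambda(m)=\max\{\mu_{j_1}\cdots\mu_{j_k}:\ k\ge1,\ j_1\cdots j_k\ge m\}.
$$
Call $m$ **critical** if $\lambda(m+1)<\lambda(m)$. Every arithmetic has infinitely many critical values. In fixed-point formats with $p\ge2^{15}$, the value $m=4$ is critical (Appendix C.1).

A block of layers is **narrow** if two conditions hold:

1. On every input sequence, each of its last $\lceil\sqrt D\rceil$ layers acts as the shift by its own bias $b$.
2. The composition of these shifts has an image of at most $m$ vectors.

> **Lemma 3.2 (Two rates).** Let $m$ be critical, and fix $\lambda(m+1)<\alpha<\beta<\lambda(m)$. For all large $D$ there is $\tau=\sqrt D+O(1)$ with the following properties.
>
> (a) A block of $\tau$ uniformly random layers is narrow with probability at least $1-\alpha^\tau$.
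>
> (b) For every $\ell$, a stack of $\ell$ uniformly random layers *carries $m$ symbols* with probability at least $\beta^\ell$. This means that there are $k\le m$ and $U\subseteq\mathbb F^k\times\{1\}^{D-k}$ with $|U|=m$ such that the layers act as shifts on all sequences over $U$, and their composition is injective on $U$.

See Appendices C.2–C.4 for the proof.

### 3.3 The bottleneck theorem

A transformer has an **$m$-bottleneck** if some layer outputs at most $m$ distinct vectors, over all words and all positions.

> **Theorem 3.1 (Bottleneck).** Let $m$ be critical. There are $c,\gamma>0$ and $D_0$ such that the following holds for $D\ge D_0$. Suppose that the training set has an $m$-ary code of size $n$, where $1\le n\le cL/D^2$. Then, with probability at least $1-e^{-cL}$, at least $\gamma L/\tau$ of the $\lfloor L/\tau\rfloor$ consecutive blocks of the G&C student are narrow. In particular, the student has an $m$-bottleneck.

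See Appendix C.5 for the proof. Informally, students that implement the code have prior mass at least $\beta^Le^{-O(nD^2)}$. All students without a bottleneck together have mass at most about $\alpha^L$. The hypothesis concerns only the training set, but the conclusion concerns words of every length.

## 4 Lower Bounds on Length and Data Complexity

Fix a critical $m\ge4$. The reader may keep $m=4$ in mind.

### 4.1 Main Result: An Exponential Token Budget

The **run teacher** reads two-digit letters from $\Sigma=\{1,\dots,m-1\}^2$ and reveals a letter as it is repeated. Let $w_i=(x,y)$, and let $r_i$ be the length of the run of equal letters ending at position $i$. The output is
$$
T_t(w)_i=\begin{cases}\bot&r_i=1,\\ x&r_i=2,\\ (x,y)&r_i\ge3.\end{cases}
$$
It depends only on the last three letters. By Lemma 3.1, this teacher has constant depth and width in the local model.

> **Theorem 4.1 (Token budget).** In the local model with the run teacher, there are $c>0$ and $D_0$ such that the following holds. Let $D\ge D_0$ and $n=\lfloor cL/D^2\rfloor\ge1$. The G&C student satisfies
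> $$\lim_{M\to\infty}e_M=1$$
>
> 1. with probability at least $1-e^{-cL}$, for every training set contained in $\Sigma^{\le n}$;
> 2. with probability at least $1-e^{-cL}-NK|\Sigma|^{-n}$, for $N$ independent samples from $\mathcal D_K$.

See Appendix D.1 for the proof. The encoder sends $0$, $x$ or $y$ in the three cases, using only $m$ symbols. The decoder remembers $x$ along the run, at a cost proportional to the longest run in the training set. That run typically has length $O(\log NK)$. On much longer runs, a student with an $m$-bottleneck can distinguish only $m$ of the $(m-1)^2$ letters.

**Takeaway: local attention changes the cost of depth.** At fixed width, error and confidence, Henry et al. obtain a budget of $O(L^2)$ tokens in the global model (their Theorem 4.1). In the local model they obtain $|\Sigma|^L\operatorname{poly}(L)$ (their Appendix G.1). Our theorem shows that the exponential is necessary: the optimal budget for the run teacher is $2^{\Theta(L)}$, and no allocation between $N$ and $K$ avoids it. The failure is specific to length generalization, since $O(L/\epsilon)$ samples already give $e_K<\epsilon$.

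### 4.2 Deterministic Length Generalization

The **latch teacher** reads plain letters $1,\dots,m-1$ and starred letters $1^\star,\dots,(m-1)^\star$. Up to and including the first starred letter, it outputs the current letter without its star. If the first starred letter is $j^\star$, it outputs $j^\star$ at every later position. This is a constant-size program using only $\mathbf P$ and Boolean operations.

> **Theorem 4.2 (Length).** In the global model with the latch teacher, there are $c>0$ and $D_0$ such that the following holds. Let $D\ge D_0$ and $K\le cL/D^2$. For every training set contained in $\Sigma^{\le K}$, including $\Sigma^{\le K}$ itself,
> $$\Pr[T_s\equiv T_t]\le e^{-cL}.$$

See Appendix D.2 for the proof. Lemma 3.1 of Henry et al. shows that agreement up to a length $C_0=O(L)$ forces equality. A random interpolator thus needs the same order of length as the worst one.

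### 4.3 Data Complexity

> **Theorem 4.3 (Samples).** In the global model with $|\Sigma|=2m$, there are $c>0$ and $D_0$ such that the following holds. Let $D\ge D_0$, $0<\epsilon\le1/4$ and $\log(L/\epsilon)\le cL/D^2$. There are a teacher of constant width and depth $O(\log(L/\epsilon))$, and a position $i^*=O(\log(L/\epsilon))$, with this property. For every $K$ and every
> $$N\le\frac{cL}{D^2\epsilon},$$
> with probability at least $0.9$, G&C on $N$ independent samples from $\mathcal D_K$ gives $e_M>\epsilon$ for all $M\ge i^*$.

See Appendix D.3 for the proof. Here the student transmits one bit per letter and memorizes the labels in its last layers. The result matches the rate $O(L/\epsilon)$ in Proposition 4.1 of Henry et al. Longer words do not help.

### 4.4 Extension to Every Teacher

The preceding teachers were designed for the purpose. A weaker effect is universal. Call a student or a layer **$K$-blind** if its output sequence depends only on the length of the word and its first $K$ letters.

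> **Theorem 4.4 (Blindness).** Fix any teacher, in either model. For every sufficiently large $D$ there is $c_D>0$ such that the following holds for large $L$. If $K\le c_D\log L$ and the training set is contained in $\Sigma^{\le K}$, then the G&C student is $K$-blind with probability at least $1-L^{-1/2}$.

See Appendix D.4 for the proof. For the teacher that outputs its current letter, with $|\Sigma|\ge2$, blindness implies $e_M\to1$. So the sufficient training length in the main theorem of Henry et al. cannot be made independent of student depth.

## 5 Discussion

Our results go beyond earlier **lower bounds for transformers** by treating a typical student of a small teacher. Yang, Bergsträßer et al. (2026) prove worst-case bounds on the length needed to distinguish two models. Yang, Srebro and Li (2026) determine worst-case sample complexity over a transformer class. Henry et al. construct a pair of models that first disagree at length $L/2$, and prove a tradeoff lower bound for a purpose-built class of large teachers. None of these results shows that bad students outweigh the many copies of a small teacher. Our lower bounds are specific to the learner: empirical risk minimization over the teacher's own architecture avoids them.

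They also add to the study of **random interpolators**. Buzaglo et al. (2024), Rizvi-Martel et al. (2026) and Madhow and Wang (2026) prove upper bounds. Harel et al. (2024) study overfitting under label noise, whereas our labels are noiseless. Alexander et al. (2025) show that width can harm G&C in matrix factorization while depth helps. Peleg and Hein (2024) observe experimentally that depth can harm it.

The closest mechanism is due to Jacot (2023). In very deep $L_2$-regularized networks, the cost of the middle layers dominates, and the optimum underestimates the bottleneck rank of the target. We borrow this division into an encoder, a long channel and a decoder. Theorem 3.1 establishes a counterpart for parameter volume, with alphabet size in place of rank. The run teacher uses a fixed-point count familiar from symbolic dynamics (Lind and Marcus, 1995). The insertion argument for Theorem 4.4 is in the spirit of the pattern theorem of Kesten (1963).

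The main limitation is that the proofs rely on (A2), and the constants, including $D_0$, are very large. We match the dependence on depth, but not the dependence on width or the base of the exponential. For global attention and constant error under $\mathcal D_K$, we leave a gap between $\Omega(\log L)$ and $O(L)$ for the training length.

## 6 Conclusion

A volume prior over deep transformers can favor a narrow code over a short program. As a result, G&C can pay the worst-case price for student depth in samples, length and tokens, even when the teacher is shallow. Removing this dependence requires a different learner or architecture, or further assumptions on the arithmetic.

## A FAQ

1. *Where is the arithmetic convention used?*

   The uniform prior on $\mathbb F$ includes infinite weights. A long random inner product therefore contains both infinities and evaluates to zero. This is what makes random layers act as shifts. Since the upper bounds of Henry et al. cover these arithmetics, they cannot be improved in their stated generality. We make no claim about other conventions or about layer normalization.

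2. *Do the results conflict with experiments that show weak effects of student size?*

   No. Those experiments train shallow models with Adam. Our results concern G&C at large depth.

## B Programs and Profiles

### B.1 Proof of Lemma 3.1

Each register occupies one coordinate. We also use a coordinate equal to $1$ and constantly many scratch coordinates. One of these lies in the output block of a global head and, in the local model, one lies in that of a local head. Parameters not mentioned are zero. A layer with all parameters zero is the identity.

**Clearing.** The shifts $+\infty,+\infty,-\infty$ send any value first into $\{0,+\infty\}$, then to $+\infty$, then to $0$. So three layers clear any set of coordinates.

**Gates.** For $y,y'\ge0$, the hidden unit $\operatorname{ReLU}((-\infty)y+(-\infty)y'+1)$ equals $1$ if $y=y'=0$, and $0$ otherwise. We can write it into a cleared coordinate. This gives NOR, hence all Boolean operations, and also a test for positivity.

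**Previous position.** A local head gives weight $1$ to the previous position. With value $v$, it computes $\mathbf Yv$.

**Past.** We use the two-step device of Li and Cotterell (2025). Give a global head query $1$, key $(-\infty)\cdot\neg v$ and value $v$. Let $r$ be the number of earlier positions where $v$ holds. If $r=0$, the output is zero. Otherwise exactly these positions have exponential $1$, and the output is $\operatorname{rd}(r\omega_r)$, where $\omega_r=\operatorname{rd}(1/\operatorname{rd}(r))$.

The sequence $\omega_r$ starts at $1$, is nonincreasing, and is eventually zero. Testing positivity therefore gives the bit $\mathbf Ev=[1\le r\le r_0]$, for some constant $r_0\ge1$. The register $v\wedge\mathbf Ev$ marks occurrences number $2,\dots,r_0+1$ of $v$. Hence $\mathbf E(v\wedge\mathbf Ev)=[r\ge2]$, and
$$
\mathbf Pv=\mathbf Ev\vee\mathbf E(v\wedge\mathbf Ev).
$$
Each instruction takes $O(1)$ layers. A linear readout converts one-hot outputs to any prescribed vectors. ∎

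### B.2 Profiles

The following observation also underlies the upper bounds of Henry et al. Fix a transformer, and call the embedding layer $0$. The *profile* of a word records, for each layer and each $x\in\mathbb F^D$, how many positions carry $x$ at that layer, clipped at $R+1$. Profiles only increase along a word, so they change at most $B=(L+1)p^D(R+1)$ times.

**Lemma B.1.** The output of a global head is determined by its input vector at the current position and the clipped counts of its input vectors at earlier positions.

*Proof.* These data determine the maximal score and the exponential assigned to each vector. If a vector with clipped count $R+1$ has a positive exponential, the denominator overflows and the output is zero. Otherwise every contributing vector has its exact count recorded. ∎

## C Random Layers

A probability is *negligible* if it is $e^{-\Omega(D)}$ as $D\to\infty$.

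### C.1 Critical values

The image of a composition is no larger than the image of either factor. Thus $u_{q+q'}(j)\le u_q(j)u_{q'}(j)$. By Fekete's lemma, $\mu_j$ exists and
$$
u_q(j)\ge\mu_j^q\quad\text{for all }q.\tag{1}
$$
Zero shifts lose nothing, and two consecutive shifts by $+\infty$ give a constant map. Hence $1/p\le\mu_j\le\mu_2<1$.

Dropping a factor increases a product of the $\mu_j$, so the maximum defining $\lambda(m)$ is attained with $k\le\lceil\log_2m\rceil$. The function $\lambda$ is nonincreasing, and $0<\lambda(m)\le\mu_2^{\log_pm}\to0$. It therefore drops strictly infinitely often.

Now take a fixed-point format with largest finite value $f_{\max}$ and $p\ge2^{15}$. At least a quarter of $\mathbb F$ lies in $[f_{\max}/2,+\infty]$. Five shifts from this interval leave at most two values: either one shift is infinite, or every finite value overflows. Also, finite shifts fix $\pm\infty$, so $\mu_2\ge1-2/p$. Hence
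$$
\mu_3\le(1-4^{-5})^{1/5}\le1-\tfrac1{5120}<(1-2/p)^2\le\mu_2^2.
$$
It follows that $\lambda(5)\le\max(\mu_3,\mu_2^3)<\mu_2^2\le\lambda(4)$.

### C.2 A single layer

Let $x$ have at least $k$ nonzero entries, and let $\theta$ be a uniform row. Each of these entries independently produces the term $+\infty$ with probability at least $1/p$. The same holds for $-\infty$. Thus, for either sign,
$$
\Pr[\theta\cdot x\text{ has no infinite term of that sign}]\le e^{-k/p}.\tag{2}
$$
In particular, $\Pr[\theta\cdot x\ne0]\le2e^{-k/p}$.

Call a feed-forward map *inert* if $\Theta_2\operatorname{ReLU}(\Theta_1x+b')=0$ for every $x\in\mathbb F^D$. An inert map only adds $b$, and inertness does not depend on $b$.

**Lemma C.1.** A uniform feed-forward map is inert except with negligible probability.

*Proof.* For a row $d$ and a sign $\sigma$, let $J_{d,\sigma}$ be the set of hidden units $j$ with $b'_j=+\infty$ and $(\Theta_2)_{dj}=\sigma\infty$. By a Chernoff bound, all $2D$ sets have size at least $D/(2p^2)$, except with negligible probability. Fix such $b'$ and $\Theta_2$.

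If $j\in J_{d,\sigma}$ and $(\Theta_1x)_j\ne-\infty$, then unit $j$ equals $+\infty$ and contributes $\sigma\infty$ to row $d$. So it suffices that every $J_{d,\sigma}$ contain such a unit for every $x$. This is automatic for $x=0$.

There are at most $(Dp)^k$ vectors with $k\ge1$ nonzero entries. The event $(\Theta_1x)_j=-\infty$ requires that no term be $+\infty$. By (2) and independence of the rows, the failure probability is at most
$$
2D\sum_{k\ge1}(Dp)^ke^{-kD/(2p^3)},
$$
which is negligible. ∎

**Lemma C.2.** Except with negligible probability over $W_V$, there is a set $A$, depending only on $W_V$, that contains every possible attention output and has size at most $\exp(D^{3/4})$.

*Proof.* Let $k=\lceil D^{2/3}\rceil$, and call a vector *sparse* if it has at most $k$ nonzero entries. By (2), the probability that some non-sparse $x$ has a non-sparse image $W_Vx$ is at most
$$
p^D\,2^D\,(2e^{-k/p})^k,
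$$
which is negligible. There are at most $(Dp)^k$ sparse vectors, so outside this event $|W_V\mathbb F^D|\le2(Dp)^k$.

A head's output is specified by $R$ pairs, each consisting of a weight and an element of $W_V\mathbb F^D$. So we may take $|A|\le(2p(Dp)^k)^{RH}$. This is at most $\exp(D^{3/4})$ for large $D$. ∎

### C.3 Proof of Lemma 3.2(a)

Put $\eta=1/(8p\log p)$. Choose an even constant $q_0$ with
$$
2(1-p^{-2})^{\eta q_0/2}\le e^{-1}.
$$
Set $q=\lceil\sqrt D\rceil$ and $\tau=q_0+1+q$. Write $b_1,\dots,b_\tau$ for the biases $b$ of the layers.

By Lemma C.1, all $\tau$ feed-forward maps are inert except with negligible probability. By Lemma C.2, we may also assume that the first $q_0+1$ layers have small output sets $A_1,\dots,A_{q_0+1}$. Condition on the parameters that determine these events. The biases $b_\ell$ and the remaining value matrices are still independent and uniform.

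**Step 1: few vectors survive the first layers.** For a fixed $\mathbf a\in A_1\times\dots\times A_{q_0+1}$, define the coordinatewise map
$$
G_{\mathbf a}(x)=x+a_1+b_1+\dots+a_{q_0}+b_{q_0}+a_{q_0+1},
$$
evaluated from left to right.

Consider a coordinate $d$ and layers $\ell,\ell+1\le q_0$. If $b_{\ell,d}=+\infty$, the coordinate lies in $\{0,+\infty\}$ after layer $\ell$. If $a_{\ell+1,d}=-\infty$, the choice $b_{\ell+1,d}=-\infty$ then makes it constant. Otherwise the choice $b_{\ell+1,d}=+\infty$ does.

Each disjoint pair of layers thus makes the coordinate constant with probability at least $p^{-2}$, independently across pairs and coordinates. The probability that $G_{\mathbf a}$ has at least $\eta D$ nonconstant coordinates is at most
$$
2^D(1-p^{-2})^{\eta Dq_0/2}\le e^{-D}.
$$
There are only $e^{O(D^{3/4})}$ choices of $\mathbf a$. So, except with negligible probability, $X=\bigcup_{\mathbf a}G_{\mathbf a}(\mathbb F^D)$ satisfies
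$$
|X|\le e^{O(D^{3/4})}p^{\eta D}\le e^{D/(4p)}.
$$
On every input sequence, all vectors entering the feed-forward map of layer $q_0+1$ lie in $X$.

**Step 2: later attention vanishes.** Condition also on $b_1,\dots,b_{q_0}$. For $x\in X$ and $1\le j\le q$, put $x^{(j)}=x+b_{q_0+1}+\dots+b_{q_0+j}$.

Given the earlier shifts, each entry of $x^{(j)}$ is zero independently with probability $1/p\le1/5$. By Hoeffding's inequality, fewer than $D/2$ entries are nonzero with probability at most $e^{-0.18D}\le e^{-D/(2p)}$. By (2), the value matrix of layer $q_0+j+1$ satisfies
$$
\Pr[W_Vx^{(j)}\ne0]\le(2D+1)e^{-D/(2p)}.
$$
The union bound over $x\in X$ and $j\le q$ is negligible. Outside this event, induction on $j$ shows that all value vectors vanish in the last $q$ layers. These layers then act as shifts on every input.

**Step 3: the shifts leave at most $m$ vectors.** The image of their composition is the product of its coordinate images. If it has more than $m$ elements, then some $k\le m$ coordinates have image sizes $j_1,\dots,j_k\ge2$ with product at least $m+1$. Bounding this event under the unconditioned prior gives
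$$
\Pr[\text{not narrow}]\le e^{-\Omega(D)}+m(Dp)^m\max_{j_1,\dots,j_k}\prod_iu_q(j_i).
$$
As $D\to\infty$, we have $q/\tau\to1$, $(\log D)/\tau\to0$ and $D/\tau\to\infty$. The $\tau$-th root of the right side therefore has limit superior at most $\lambda(m+1)<\alpha$. ∎

### C.4 Proof of Lemma 3.2(b)

Let $(j_1,\dots,j_k)$ attain $\lambda(m)$. By (1), with probability at least $\lambda(m)^\ell$, the composed shift in each coordinate $i\le k$ has at least $j_i$ values. The composed shift is then injective on some set $U\subseteq\mathbb F^k\times\{1\}^{D-k}$ of size $m$.

Let $z_0=(1,\dots,1)\in\mathbb F^{D-k}$. Obtain $z_j$ from $z_{j-1}$ by adding the last $D-k$ entries of $b_j$. Let $E_j$ be the event that:

- the feed-forward map of layer $j$ is inert;
- every row of its value matrix produces both infinities against the entries of $z_{j-1}$;
- $z_j$ has at least $D/3$ nonzero entries.

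Given any earlier layers satisfying $E_1,\dots,E_{j-1}$, the event $E_j$ fails with negligible probability. This follows from Lemma C.1, (2) and Hoeffding's inequality. The events $E_j$ do not involve the first $k$ entries of any $b_j$.

If all $E_j$ hold, then by induction all value vectors vanish on sequences over $U$, and the layers act as shifts. The total probability is at least $\big(\lambda(m)(1-e^{-\Omega(D)})\big)^\ell\ge\beta^\ell$. ∎

### C.5 Proof of Theorem 3.1

**The mass of interpolators.** Reserve the first and last $Cn$ layers, for a large constant $C$. These fit when $c$ is small. By Lemma 3.2(b), the middle layers carry $m$ symbols with probability at least $\beta^L$. We show that every such choice extends to an interpolator.

The first layers run the encoder outside the first $k$ coordinates, which stay zero. One feed-forward layer writes into these $k$ coordinates the element of $U$ assigned to the code symbol. Four more layers clear the other coordinates and set them to $1$.

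After the middle layers, the $m$ possible vectors differ in their first $k$ coordinates. Clear the others. If two of these vectors have values $f<f'$ in coordinate $d$, then $\operatorname{ReLU}(x_d-f)$ is zero on the first and positive on the second. Constantly many such tests recover the code symbol. Run the decoder and read out its answer. Pad both ends with identity layers.

This fixes $O(nD^2)$ parameters, including the embedding and readout. So, for a constant $C'$,
$$
\Pr[\text{interpolation}]\ge\beta^Le^{-C'nD^2}\ge\beta^Le^{-C'cL}.\tag{3}
$$

**The mass of students with few narrow blocks.** Choose $\gamma\in(0,1/2)$ so that $\kappa=\log(\beta/\alpha^{1-2\gamma})$ is positive. Take $c\le\gamma$. Then $\tau\le D^2\le cL\le\gamma L$.

The blocks are independent under the prior. By Lemma 3.2(a) and a union bound over sets of blocks,
$$
\Pr[\text{fewer than }\gamma L/\tau\text{ narrow blocks}]\le2^{L/\tau}\alpha^{(1-\gamma)L-\tau}\le2^{L/\tau}\alpha^{(1-2\gamma)L}.\tag{4}
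$$
Dividing (4) by (3) bounds the posterior probability by
$$
\exp\!\big(-(\kappa-\tau^{-1}\log2-C'c)L\big).
$$
This is at most $e^{-cL}$ when $D_0$ is large and $c$ is small. ∎

## D Proofs of the Lower Bounds

In each proof we decrease $c$ as needed to apply Theorem 3.1.

### D.1 Proof of Theorem 4.1

**A code.** Suppose that no training word has a run longer than $n$. This is automatic in case 1. In case 2, it fails with probability at most $NK|\Sigma|^{-n}$, by a union bound over starting positions.

At a position with letter $(x,y)$, the encoder outputs $0$ if $r_i=1$, outputs $x$ if $r_i=2$, and outputs $y$ if $r_i\ge3$. The decoder identifies these three cases by testing whether the current and previous code symbols are zero.

For each digit $x$, it initializes a register $v_x$ to "$r_i=2$ and the code symbol is $x$". It then repeats $n$ times
$$
v_x\leftarrow v_x\vee\big([r_i\ge3]\wedge\mathbf Yv_x\big).
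$$
Now every position with $2\le r_i\le n+2$ knows its first digit and can produce the teacher's output. This is an $m$-ary code of size $O(n)$. By Theorem 3.1, the student has an $m$-bottleneck with probability at least $1-e^{-cL}$.

**Every bottleneck fails.** Fix such a student. Let $z$ be the concatenation of the runs $\sigma^{L+3}$ over all $\sigma\in\Sigma$. Consider a word containing $z^{B+1}$, with $B$ as in Appendix B.2. The profile stays constant throughout at least one of these copies of $z$.

Within that copy, Lemma B.1 shows that the vector at layer $\ell+1$ is a fixed function $F_\ell$ of the layer-$\ell$ vectors at the previous and current positions. By induction on $\ell$, the layer-$\ell$ vector on the run of $\sigma$ equals a constant $v_\ell(\sigma)$ from the $(\ell+1)$-th position of the run onward, and
$$
v_{\ell+1}(\sigma)=F_\ell\big(v_\ell(\sigma),v_\ell(\sigma)\big).
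$$
Since $|\Sigma|=(m-1)^2>m$, two letters have the same $v_\ell$ at the bottleneck, and hence at every later layer. The student gives the same output at the ends of their runs, while the teacher gives different outputs.

So the student errs on every word containing $z^{B+1}$. Under $\mathcal D_M$, the probability of containing this fixed word tends to $1$. ∎

### D.2 Proof of Theorem 4.2

**A code.** Up to and including the first starred letter, the encoder outputs the current letter without its star. Afterwards it outputs $0$. The decoder copies nonzero symbols. At a zero it must output $j^\star$, where $j$ is the last nonzero symbol.

To find $j$, the decoder scans $i=1,\dots,K$. It maintains the register $v=[\text{position}\ge i]$, which advances by $v\leftarrow\mathbf Pv$. Position $i$ is marked by $v\wedge\neg\mathbf Pv$. For each $j\ne0$, the decoder computes
$$
\mathbf P(\text{position}=i\ \wedge\ \text{symbol}=j),
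$$
and wherever this holds it overwrites a stored index by $j$.

This is an $m$-ary code of size $O(K)$ for all of $\Sigma^{\le K}$. By Theorem 3.1, it remains to show that no student with an $m$-bottleneck equals the teacher.

**Every bottleneck fails.** Suppose that one does, with its bottleneck at layer $\ell$. Choose a plain word $u$ whose profile is maximal among plain words. Appending a plain letter leaves this profile unchanged.

Call the part of a profile belonging to layers $\ell,\dots,L$ the *upper profile*, and let $\Pi$ be that of $u$. By Lemma B.1, after any prefix with upper profile $\Pi$, the next bottleneck vector $v$ determines both the next output $F(v)$ and the next upper profile.

Let $v_j$ be the last bottleneck vector on $uj$. Then $F(v_j)=j$, so $v_1,\dots,v_{m-1}$ are distinct. The layer has at most one further vector $v_0$.

The last output on $uj^\star$ is also $j$. Its bottleneck vector is therefore $v_j$, except possibly for the one index with $F(v_0)=j$. So for at least $m-2\ge2$ indices $j$, the word $uj^\star$ has the same upper profile as $uj$, namely $\Pi$.

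For each such index, the output at the following position is $j^\star$. This requires that $v_0$ exist and that $F(v_0)=j^\star$, which cannot hold for two indices. ∎

### D.3 Proof of Theorem 4.3

**The teacher.** Let $\Sigma=\{1,\dots,2m\}$. Choose an integer $g\ge0$ with $4\epsilon\le2^{-g}<8\epsilon$. Put $h=\lceil3\log_2L\rceil$ and $i^*=g+h+1$.

Call a word *active* if it has length at least $i^*$ and its first $g$ letters are even. On an active word the teacher outputs $w_{i^*}$ at position $i^*$. All its other outputs are $\bot$. Using position markers as above, this takes $O(i^*)$ instructions.

**Every bottleneck fails.** Given the first $i^*-1$ letters, the output at $i^*$ is a function of the bottleneck vector at $i^*$. It thus takes at most $m$ values. On active words, it is wrong for at least half of the $2m$ possible letters. For $M\ge i^*$, more than half the mass of $\mathcal D_M$ lies on length $M$, so
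$$
e_M>\tfrac12\cdot2^{-g}\cdot\tfrac12\ge\epsilon.
$$

**Identifying the training words.** The *key* of an active word is the sequence of parities at positions $g+1,\dots,g+h$. Put $n=\lceil8\epsilon N\rceil\le L$ and $h_1=\lceil\log_2n\rceil\le h$.

The expected number of active samples is at most $n$. For $j\le h$, the expected number of ordered pairs of distinct active samples sharing their first $j$ key bits is at most $n^22^{-j}$. In particular, the keys are distinct except with probability at most $1/L$.

For an active sample $w$, let $d(w)$ count the integers $d\in\{0,\dots,h-h_1\}$ for which another active sample shares its first $h_1+d$ key bits. If the keys are distinct, the first $h_1+d(w)$ bits identify $w$. Moreover,
$$
\mathbb E\sum_{w\text{ active}}(1+d(w))\le n+\sum_{d\ge0}n^22^{-h_1-d}\le3n.
$$
By Markov's inequality, with probability at least $0.95-1/L$ the keys are distinct and this sum is at most $60n$.

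**A code.** The encoder outputs parities. With $O(i^*)$ instructions, the decoder tests activity and marks position $i^*$, the first $h_1$ key positions, and the positions after them.

It copies the first $h_1$ key bits into a register $v$ that is zero elsewhere. We read $v$ as a binary counter, least significant bit first. If $I$ marks its positions, then
$$
v\leftarrow I\wedge(v\oplus\neg\mathbf Pv)
$$
decrements the counter modulo $2^{h_1}$. At position $i^*$, the bit $\neg\mathbf Pv$ says that the counter is zero. So $O(2^{h_1})=O(n)$ instructions test the first $h_1$ key bits against every possible value in turn.

At the value belonging to an active sample $w$, the decoder also checks the next $d(w)$ bits by advancing a fresh copy of the saved position marker. On a match, it stores the label of $w$. This takes $O(1+d(w))$ instructions. Finally it outputs the stored label at position $i^*$ of an active word, and $\bot$ elsewhere.

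The code is binary, hence $m$-ary, and has size $O(\epsilon N+\log(L/\epsilon))$. Theorem 3.1 gives a bottleneck with total probability at least $0.95-1/L-e^{-cL}$. This is at least $0.9$ for large $D_0$, since $cL\ge D^2$. ∎

### D.4 Proof of Theorem 4.4

Choose a critical $m\ge|\Sigma|$. The identity encoder and the teacher's program form a code of constant size for every training set. By Theorem 3.1, the student has at least $\gamma L/\tau$ narrow blocks except with probability $e^{-cL}$.

Let $\mathcal I$ be the set of interpolators. Let $\mathcal A\subseteq\mathcal I$ consist of those with this many narrow blocks that are not $K$-blind. Blindness passes to later layers, so no layer of a member of $\mathcal A$ is $K$-blind. We bound $|\mathcal A|/|\mathcal I|$ using two modifications. Take $D$ large enough that $q=\lceil\sqrt D\rceil\ge p^p$.

**Shortening a narrow block.** In each coordinate, two of the $q+1$ partial compositions of the final shifts coincide, because there are only $p^p$ maps $\mathbb F\to\mathbb F$. Delete the shifts between them and pad with zero shifts. The last $q$ layers can thus be replaced by $q-1$ layers with zero matrices, without changing the function of the block.

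**Inserting a blinding gadget.** After a narrow block, all but at most $m$ coordinates are constant. The gadget does the following:

1. It clears the constant coordinates and uses them to compute the flag $[\text{position}>K]$, with $K$ applications of $\mathbf P$.
2. It twice adds $(+\infty)\cdot\text{flag}$ to each nonconstant coordinate.
3. It clears its workspace and restores the constants.

This leaves the first $K$ positions unchanged and sends all later positions to one vector. After padding, the gadget has a depth $n=O(K)$ that is the same for all blocks.

**Counting.** Group the blocks into consecutive windows of $J=\lceil4n/\gamma\rceil$ blocks. Call a full window *rich* if it contains at least $n$ narrow blocks.

The other full windows contain at most $nL/(\tau J)\le\gamma L/(4\tau)$ narrow blocks in total. For large $L$, the leftover blocks also number at most $\gamma L/(4\tau)$. So every member of $\mathcal A$ has at least $\gamma L/(2\tau J)$ rich windows.

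Given $T\in\mathcal A$ and a rich window, shorten its first $n$ narrow blocks and insert the gadget after the first of them. The result $T'$ has depth $L$, differs from $T$ only inside the window, and agrees with $T$ on $\Sigma^{\le K}$. Hence $T'\in\mathcal I$.

The first $K$-blind layer of $T'$ lies in the modified window, so $T'$ determines the window. Each $T'$ therefore arises from at most $p^{7D^2\tau J}$ pairs of a student and a window. Double counting gives
$$
\frac{|\mathcal A|}{|\mathcal I|}\le\frac{2\tau J\,p^{7D^2\tau J}}{\gamma L}=\frac{e^{O_D(K)}}{L}.
$$
For small $c_D$ and large $L$, this bound plus $e^{-cL}$ is at most $L^{-1/2}$. ∎
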